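# SMOOTHING SPLINE DENSITY ESTIMATION: TREEWIDTH AND THE COST OF FITTING AND TESTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** A log density on the unit cube is assumed to follow a given hierarchical tensor product spline model and to have norm at most $B$. Two tasks are studied. One is to produce an estimate that obeys the model and has total variation error $\varepsilon$. The other is to test the model against $\varepsilon$-distant alternatives that carry one further interaction. For every fixed model, $O(B^2\varepsilon^{-4})$ observations suffice for both. It is shown that any algorithm for either task also solves arbitrary constraint satisfaction problems on the interaction graph of that same model. For models of bounded order and large treewidth $\tau$, the randomized exponential time hypothesis then places the best exponent of $B/\varepsilon$ in the running time between constant multiples of $\tau/\log\tau$ and $\tau$. Penalized likelihood attains the upper bound. Under the same hypothesis, the exponent for the model with all two-factor interactions in $p$ variables is of exact order $p$.

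*AMS subject classifications.* Primary 62G07; secondary 62H22, 68Q17.

*Key words and phrases.* Density estimation, log-linear model, normalizing constant, penalized likelihood, tensor product splines, treewidth.

## 1. Introduction.

Let $X_1,\dots,X_n$ be a random sample from a density $f_g=e^g/\int e^g$ on $[0,1]^p$. Unless $p$ is very small, some structure must be imposed on $g$. The classical choice is a hierarchical model $g(x)=\sum_{A\in\Delta}g_A(x_A)$, in which only selected groups of coordinates interact. Building on Good and Gaskins (1971), Leonard (1978) and Silverman (1982), Gu and Qiu (1993) proposed to fit such models by minimizing

$$-\frac1n\sum_{i=1}^n g(X_i)+\log\int e^g+\frac\lambda2J(g)\tag{1.1}$$

over a space of tensor product splines, where $J$ is a quadratic penalty. They obtained rates in the symmetrized Kullback–Leibler distance. To make the method usable in several dimensions, they also reduced it to a finite dimensional problem, for which Gu (1993) gave an algorithm.

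That reduction leaves the $p$-fold integral in (1.1) in place, and much later work has sought to remove it. Examples are the criteria of Jeon and Lin (2006) and Gu, Jeon and Lin (2013), and score matching [Hyvärinen (2005), Sriperumbudur et al. (2017)]. One would like to know whether the integral is a burden peculiar to the likelihood, or whether every method must pay for it.

The available evidence points both ways. The cost of computing with a *known* graphical model is governed by the treewidth of its graph [Chandrasekaran, Srebro and Harsha (2008), Marx (2010)]. A statistician, however, is handed samples, which are themselves hard to produce. Abbeel, Koller and Ng (2006) used this advantage to fit discrete models of bounded degree in polynomial time whatever the treewidth, provided that conditional probabilities are bounded away from zero. Daskalakis, Kandiros and Yao (2025) give recent results for Ising models under width or mixing conditions.

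Published hardness results concern fitting from sufficient statistics alone [Bresler, Gamarnik and Shah (2014), Montanari (2015)], optimizing the likelihood itself [Pabbaraju et al. (2023)], or generating new samples [Risteski and Vuong (2026)]. They use specially built instances of growing dimension. They do not give the cost of a prescribed model.

In this article, we bound that cost for every prescribed model, with $p$ fixed and with guarantees uniform over a ball of radius $B$. The central result needs no unproved hypothesis. Suppose that a model of order $r$ can be fitted, or tested against one further interaction, to accuracy $\varepsilon$ in time $O((B/\varepsilon)^\alpha)$. Then every constraint satisfaction problem on its graph, with $N$ values per vertex, can be solved in time $O(N^{C_r(\alpha+1)})$. For graphs of bounded degree, the algorithm can even be turned into one for the integral in (1.1).

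Under the randomized exponential time hypothesis, the best exponent for either task therefore satisfies

$$c_r\frac{\tau}{\log\tau}-1\ \le\ \alpha\ \le\ 12(\tau+3),\tag{1.2}$$

where $\tau\ge2$ is the treewidth. The exponent of the sample size, in contrast, is at most 4 for all models. A fit is required to obey the model, as those of the spline methods cited above do, but need not be smooth. No restriction is placed on the form of a test.

Section 2 sets up the two tasks, and Section 3 proves the upper bound. Sections 4 and 5 prepare two tools, from which Section 6 derives the reduction and (1.2). Section 7 shows that for the model with all two-factor interactions the obstruction persists at very low accuracy.

## 2. The definition of the problem and examples.

Let $V=\{1,\dots,p\}$. A *model* $\Delta$ is a collection of nonempty subsets of $V$ that contains all singletons and all nonempty subsets of its members. Its *order* $r$ is the largest size of a member, and its *graph* $G$ has the two-element members as edges.

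A tree decomposition of $G$ attaches a *bag* $W\subseteq V$ to each node of a tree, so that every edge lies in a bag and the bags containing any given vertex form a nonempty subtree. The *treewidth* $\tau$ is the smallest attainable value of $\max|W|-1$. One always has $r\le\tau+1$.

An *extension* of $\Delta$ is obtained by adding one set $A\cup\{v\}$, where $A\in\Delta$ and $v\in V$, together with its nonempty subsets. It has order at most $r+1$ and treewidth at most $\tau+1$.

A function on a product set *obeys* $\Delta$ if it has the form $\sum_{A\in\Delta}g_A(x_A)$. Up to a constant, such terms can be recovered from values of $g$ as

$$g_A(x_A)=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}g(x_{A'},0).\tag{2.1}$$

We use the cubic splines of Gu and Qiu (1993), Examples 2.1 and 2.3. The space $\{g\in W_2^2[0,1]:\int g=0\}$, with square norm $(\int\dot g)^2+\int\ddot g^2$, has a piecewise polynomial reproducing kernel $R_1$. Put $R_A(x,x')=\prod_{i\in A}R_1(x_i,x_i')$, and let $\mathscr H_\Delta$ be the space with kernel $R=\sum_{A\in\Delta}R_A$. It is the orthogonal sum of the spaces with kernels $R_A$. We take $J(g)=\|g\|^2$, so the parametric part is penalized too.

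Below, $C$ and $O(\cdot)$ may depend on the model, while $C_r$ and $c_r$ depend only on its order. Two standard properties of $\mathscr H_\Delta$ are needed. First, for some integer $\kappa$,

$$\|R(x,\cdot)\|\le\kappa,\qquad\|R(x,\cdot)-R(x',\cdot)\|\le C|x-x'|.\tag{2.2}$$

Second, if $\psi$ is a smooth function of $x_A$, $A\in\Delta$, then $\psi-\int\psi\in\mathscr H_\Delta$ and

$$\Big\|\psi-\int\psi\Big\|\le C\max_D\|D\psi\|_\infty,\tag{2.3}$$

where $D$ ranges over derivatives of order at most 2 in each coordinate.

Write $\mathrm{TV}(g,g')$, $\mathrm{KL}(g,g')$ and $\mathrm{SKL}(g,g')$ for the total variation, Kullback–Leibler and symmetrized Kullback–Leibler distances between $f_g$ and $f_{g'}$. With $H^2=\int(f_g^{1/2}-f_{g'}^{1/2})^2$, one has $\mathrm{TV}^2\le H^2\le\mathrm{KL}\le\mathrm{SKL}$.

An algorithm receives positive integers $B$ and $1/\varepsilon$. It may toss coins, draw observations from $f_{g_0}$ and read their binary digits in order. Time is counted in bit operations on a random access machine.

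**Definition 2.1.** A *fit with exponent $\alpha$* is an algorithm that runs in time $O((B/\varepsilon)^\alpha)$ and has the following property. Whenever $g_0\in\mathscr H_\Delta$ and $\|g_0\|\le B$, with probability at least $3/4$ it returns a bounded measurable $\tilde g$ that obeys $\Delta$ and satisfies $\mathrm{TV}(g_0,\tilde g)\le\varepsilon$. The function is returned as a program that evaluates it at any point to within $\varepsilon$, under the same time bound.

Note that a fit is not asked to normalize $e^{\tilde g}$.

**Definition 2.2.** A *test with exponent $\alpha$* is an algorithm that runs in time $O((B/\varepsilon)^\alpha)$ and decides between the following hypotheses with error probabilities at most $1/4$.

- $H_0$: $g_0\in\mathscr H_\Delta$ and $\|g_0\|\le B$.
- $H_1$: $g_0\in\mathscr H_{\Delta'}$ for some extension $\Delta'$, $\|g_0\|\le B$, and $\mathrm{TV}(g_0,g)\ge\varepsilon$ for all $g\in\mathscr H_\Delta$.

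The numerical lower bounds use the randomized exponential time hypothesis. By the sparsification lemma of Impagliazzo, Paturi and Zane (2001), it can be stated as follows.

**Assumption A.1.** For some $s>0$, no randomized algorithm with error probability at most $1/3$ decides in time $O(2^{sm})$ the satisfiability of 3-CNF formulas with $m$ variables and at most $m$ clauses.

**Example 2.1** (Trees and cycles). A Markov chain or tree has $\tau=1$, and a cycle has $\tau=2$. The exponents of these models are bounded independently of $p$.

**Example 2.2** (Lattices). The nearest neighbor model on a $j\times j$ lattice has $\tau=j=\sqrt p$, although no coordinate has more than four neighbors. By the Hammersley–Clifford theorem, a continuous $\tilde g$ obeys this model exactly when $f_{\tilde g}$ has its conditional independence properties.

**Example 2.3** (All two-factor interactions). Here $r=2$, the graph is complete and $\tau=p-1$. Definition 2.2 asks for a test of the absence of three-factor interaction.

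## 3. The computation of the estimator.

The methods of this section are standard. They give the benchmark that the later sections nearly match.

**Theorem 3.1.** *Every model has a fit with exponent $12(\tau+2)$ and a test with exponent $12(\tau+3)$. Both use $O(B^2\varepsilon^{-4})$ observations, and the fit attains $\mathrm{SKL}(g_0,\tilde g)\le\varepsilon^2$ with probability at least $3/4$.*

Let $\Psi$ denote the functional (1.1) and $\hat g$ its minimizer in $\mathscr H_\Delta$. Put $\mu_g=\int R(x,\cdot)f_g(x)\,dx$ and $m_n=n^{-1}\sum_iR(X_i,\cdot)$, so that $\nabla\Psi(g)=\mu_g-m_n+\lambda g$. The first lemma is a form of equation (5.1) of Gu and Qiu (1993). Similar bounds appear in Dudík, Phillips and Schapire (2007).

**Lemma 3.1.** *For all $g,g_0\in\mathscr H_\Delta$,*

$$\mathrm{SKL}(g_0,g)\le\|m_n-\mu_{g_0}-\lambda g_0+\nabla\Psi(g)\|^2/(4\lambda).$$

**Proof.** Let $h=g-g_0$, and let $\phi$ be the vector inside the norm. Then $\mathrm{SKL}(g_0,g)=\langle\mu_g-\mu_{g_0},h\rangle=\langle\phi,h\rangle-\lambda\|h\|^2\le\|\phi\|^2/(4\lambda)$. □

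**Lemma 3.2.** *Let $\lambda,\zeta\le1$, and let $M\ge n+C\lambda^{-2}\zeta^{-1}$ be a power of 2, with $C$ large enough. For any data, some $\tilde g\in\mathscr H_\Delta$ with $\|\tilde g-\hat g\|\le\zeta$ can be computed in time $O(M^{2\tau+4})$.*

**Proof.** The Hessian of $\Psi$ lies between $\lambda$ and $\kappa^2+\lambda$. With $\eta=(\kappa^2+\lambda)^{-1}$, the map $g\mapsto g-\eta\nabla\Psi(g)$ is therefore a contraction with factor $1-\eta\lambda$. Also $\|\hat g\|\le2\kappa/\lambda$. If the map is iterated from 0 with gradient errors of norm at most $\eta'$, the $j$th iterate is within $(1-\eta\lambda)^j2\kappa/\lambda+\eta'/\lambda$ of $\hat g$.

To approximate the gradient, round the data and the variable of integration to the grid of mesh $1/M$. By (2.2), this gives $\eta'=O(1/(\lambda M))$ as long as the iterates have norm $O(1/\lambda)$, which holds by induction. Hence $O(M\log M)$ steps reach accuracy $\zeta$.

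The iterates are combinations of the $O(M^r)$ functions $R_A(x,\cdot)$ with $x_A$ on the grid. Tabulating their terms takes $O(M^{2r})$ operations. The rounded gradient involves only the marginals of the grid density on the sets $A\in\Delta$. The junction tree algorithm [Lauritzen and Spiegelhalter (1988)] finds these in $O(M^{\tau+1})$ sums, products and quotients of positive numbers, for which floating point words of $O(\log M)$ bits suffice. Since $r\le\tau+1$, the bound follows. □

**Proof of Theorem 3.1.** Take $\lambda=\varepsilon^2/(3B^2)$, $n=4\kappa^2/(\lambda B)^2$ and $\zeta=\lambda B/(\kappa^2+1)$. Since $E\|m_n-\mu_{g_0}\|^2\le\kappa^2/n$, we have $\|m_n-\mu_{g_0}\|\le\lambda B$ with probability at least $3/4$. Moreover, $\|\nabla\Psi(\tilde g)\|\le\lambda B$. Lemma 3.1 gives $\mathrm{SKL}(g_0,\tilde g)\le9\lambda B^2/4\le\varepsilon^2$. One may take $M=O((B/\varepsilon)^6)$, which proves the claim for the fit.

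For the test, fit $\Delta$ and each extension $\Delta'$ at accuracy $\varepsilon/5$, obtaining $\tilde g$ and $\tilde g_{\Delta'}$. Enlarge $n$ by a constant factor so that all correctly specified fits succeed together with probability $3/4$. On that event, $H(\tilde g,\tilde g_{\Delta'})\le2\varepsilon/5$ for every $\Delta'$ under $H_0$, whereas $H(\tilde g,\tilde g_{\Delta'})\ge4\varepsilon/5$ for some $\Delta'$ under $H_1$. Now

$$H^2(g,g')=2-2\int e^{(g+g')/2}\Big/\Big(\int e^g\int e^{g'}\Big)^{1/2}.$$

The junction tree algorithm for $\Delta'$ computes this on the grid with error $O(1/(\lambda M))$. For $C$ large the error is below $\varepsilon^2/10$, which separates the two cases. □

## 4. The passage from densities to tables.

The lower bounds will be built on a finite set $\Omega=\{0,\dots,M-1\}^p$. For a function $\gamma$ on $\Omega$, let $\pi_\gamma$ be the law proportional to $e^\gamma$. For a nonempty $S\subseteq\Omega$, let $\pi_S$ be the uniform law on $S$. Call $S$ *exposed in $\Delta$* if some $\Gamma=\sum_{A\in\Delta}\Gamma_A(\omega_A)$ with $|\Gamma_A|\le3$ vanishes on $S$ and is at most $-1$ elsewhere.

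Write $x=(\omega+u)/M$, with $\omega\in\Omega$ and $u\in[0,1)^p$, and put $g^u(\omega)=g((\omega+u)/M)$. Under $f_g$, the conditional law of $\omega$ given $u$ is $\pi_{g^u}$. If $g$ obeys a model, so does $g^u$. Let $I=[1/4,3/4]$, and let $\nu$ be the law on $I^p$ with density proportional to $\exp\{-2^{p+3}M\sum_i\cos^2(\pi u_i)\}$.

**Lemma 4.1.** *Let $S$ be exposed in a model $\Delta$ of order $r$, and let $M$ be large. There is a $g_0\in\mathscr H_\Delta$ with $\|g_0\|\le CM^{2r+1}$ under which the law of $(\omega,u)$ is within $e^{-M/2}$ of $\pi_S\otimes\nu$ in total variation. For every bounded measurable $g$,*

$$\int\mathrm{TV}(\pi_S,\pi_{g^u})\,d\nu(u)\le2\,\mathrm{TV}(g_0,g)+2e^{-M/2},\tag{4.1}$$

$$\int\mathrm{KL}(\pi_S,\pi_{g^u})\,d\nu(u)\le2\,\mathrm{KL}(g_0,g)+2.\tag{4.2}$$

**Proof.** Fix a smooth $\theta:[0,1]\to[0,1]$ that equals 1 on $I$ and vanishes near 0 and 1. Set

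$$\psi(x)=M\sum_{A\in\Delta}\Gamma_A(\omega_A)\prod_{i\in A}\theta(u_i)-2^{p+3}M\sum_i\cos^2(\pi u_i),$$

and let $g_0=\psi-\int\psi$. Each term is smooth in $x$, and (2.3) gives the norm bound.

Let $E=\{\omega\in S,\ u\in I^p\}$. Since $\cos^2(\pi u_i)>1/2$ for $u_i\notin I$, we have $\psi\le-M$ off $E$. On $E$ the first sum vanishes, so $\int_Ee^\psi\ge C^{-1}M^{-3p/2}$. Thus the law $P$ with density $f_{g_0}$ satisfies $P(E^c)\le e^{-M/2}$, and its conditional law $P_E$ is $\pi_S\otimes\nu$.

Let $Q$ have density $f_g$, and let $Q'$ be $Q$ with its $u$-marginal replaced by $\nu$. Then $\mathrm{TV}(Q,Q')\le\mathrm{TV}(Q,P_E)$. The left side of (4.1) equals $\mathrm{TV}(P_E,Q')\le2\,\mathrm{TV}(P_E,Q)$, which proves (4.1). By the chain rule, the left side of (4.2) is at most $\mathrm{KL}(P_E,Q)$. Finally, $\mathrm{KL}(P,Q)\ge P(E)\mathrm{KL}(P_E,Q)-\log2$. □

The function $\Gamma$ is not needed to imitate the data. An algorithm with time bound $t$ reads at most $t$ digits of each coordinate of at most $t$ observations. These can be generated from $\pi_S\otimes\nu$, using rejection sampling for each coordinate of $u$ with acceptance rate of order $M^{-1/2}$. This takes $t$ draws from $\pi_S$ and $O((tM)^3)$ further steps.

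When $t$ is polynomial in $M$ and $M$ is large, the simulation changes the probability of any outcome by less than $0.01$. The same applies to the digits of an additional draw $u\sim\nu$ at which the output is evaluated. We always stop an algorithm at its time bound, whether or not $S$ is exposed.

## 5. The concealment of a relation.

We next enforce a global relation by constraints on the vertices and edges of $G$, in such a way that no term of the model learns much about it. The ingredients come from secure computation. They are Shamir's (1979) sharing, its multiplicative property [Ben-Or, Goldwasser and Wigderson (1988)] and Chaum's (1988) private summation.

A *flow* with values in a finite abelian group assigns $\rho_{vw}=-\rho_{wv}$ to each edge. Its divergence is $d_v=\sum_w\rho_{vw}$.

**Lemma 5.1.** *On a connected graph, flows with divergence $d$ exist if and only if $\sum_vd_v=0$, and their number is then independent of $d$. Let $\rho$ be uniform among them, and let $K$ be a connected set of vertices. The law of $\rho$ on the edges having an endpoint outside $K$ depends only on $(d_v)_{v\notin K}$.*

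**Proof.** Necessity is clear. A flow can be constructed along a spanning tree, and all others differ from it by flows of divergence zero. If admissible $d$ and $d'$ agree outside $K$, then $d'-d$ is the divergence of a flow supported inside $K$. Adding that flow is a bijection that leaves all other edges unchanged. □

**Lemma 5.2.** *Let $G$ be connected and let $W\subseteq V$ have more than $2q$ points. Suppose that for every $A\in\Delta$, some component $K_A$ of $G-A$ contains all but at most $q$ points of $W$. Put $\bar A=V\setminus K_A$. Let $\mathscr R$ be a nonempty set of labelings $\ell=(\ell_v)_{v\in V}$ from finite alphabets. Then there are finite-valued auxiliary variables $\xi_v$, and constraints on the states $(\ell_v,\xi_v)$ at single vertices and across edges, with the following properties.*

(i) *The constraints can be satisfied by some $\xi$ if and only if $\ell\in\mathscr R$.*

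(ii) *For each $\ell\in\mathscr R$ there is a law $\Lambda_\ell$ on the satisfying $\xi$ whose marginal on any $A\in\Delta$ depends only on $\ell_{\bar A}$.*

**Proof.** Let $\mathbb F$ be a field of prime order exceeding $p+|\mathscr R|$, and regard the vertices as nonzero elements of $\mathbb F$. Choose $c_w$ so that $\phi(0)=\sum_{w\in W}c_w\phi(w)$ for all polynomials $\phi$ of degree less than $|W|$. Give each $w\in W$ a vector $s_w\in\mathbb F^{\mathscr R}$, and put $h=\sum_wc_ws_w$. Consider three conditions.

(a) The map $w\mapsto s_w$ agrees with a polynomial of degree at most $q$.

(b) For every $\ell'\in\mathscr R$, $\sum_wc_w\{s_w(\ell')^2-s_w(\ell')\}=0$.

(c) For every $v\in V$ and every symbol $j$, $\sum_{\ell':\ell'_v=j}h(\ell')=1\{\ell_v=j\}$.

Since $2q<|W|$, conditions (a) and (b) force $h(\ell')\in\{0,1\}$. Summing (c) over $j$ shows that exactly one $h(\ell')$ equals 1, and then (c) gives $\ell=\ell'\in\mathscr R$. Conversely, if $\ell\in\mathscr R$, any polynomial of degree at most $q$ whose constant term is the indicator of $\ell$ satisfies all three conditions.

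Condition (a) is a system of linear equations. Hence the three conditions together read $\sum_vd_v=0$, where $d_v$ is a vector over $\mathbb F$ determined by $\ell_v$ and, for $v\in W$, by $s_v$. Let $\xi_v$ consist of $s_v$, if present, and the values $\rho_{vw}$ on the edges at $v$. Impose $\sum_w\rho_{vw}=d_v$ at each vertex and $\rho_{vw}=-\rho_{wv}$ on each edge. Lemma 5.1 gives (i).

For (ii), draw the $q$ nonconstant coefficients of the polynomial uniformly, and then draw the flow uniformly. The at most $q$ vectors $s_w$ with $w\in W\cap\bar A$ are jointly uniform, whatever $\ell$ is. Given all the $s_w$, Lemma 5.1 with $K=K_A$ shows that the law of the flow at $A$ depends only on $d_{\bar A}$. This in turn is determined by $\ell_{\bar A}$ and those vectors. □

## 6. The cost of fitting and testing.

A *constraint problem on $G$* specifies a subset of $\{1,\dots,N\}^2$ for every edge. It asks whether values can be assigned to the vertices so that each edge receives a permitted pair. The aim of this section is the following theorem, which does not use Assumption A.1.

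**Theorem 6.1.** *If a model of order $r$ has a fit or a test with exponent $\alpha\ge0$, then constraint problems on its graph can be decided, with error probability at most $1/3$, in time $O(N^{C_r(\alpha+1)})$.*

The simulated data will show only small fragments of assignments, which are easy to list. The values of a function obeying $\Delta$ on these fragments determine its value on a complete solution, except for one free coefficient. To keep mass away from a solution that the data never show, a fit must choose the sign of that coefficient correctly. The sign reveals one bit of the solution.

We may suppose that $r\ge2$. We also take $G$ to be connected. Otherwise the construction is applied to one component at a time, with every other vertex allowed a single state.

We use a decomposition due to Cygan, Lokshtanov, Pilipczuk, Pilipczuk and Saurabh (2019); see also Cygan et al. (2021). For every $r$ there is a $q=q(r)$, which we take to be at least $r$, such that every connected graph has a tree decomposition with two properties:

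1. Adjacent bags share at most $q$ vertices.
2. Suppose that $V=X\cup Y$, $|X\cap Y|\le r$, and no edge joins $X\setminus Y$ to $Y\setminus X$. Then for each bag $W$, one of $X$ and $Y$ contains at most $q$ points of $W$.

Fix such a decomposition. If $K$ is a component of $G-W$, its set $\partial K$ of outside neighbors lies in the intersection of $W$ with an adjacent bag. Thus $1\le|\partial K|\le q$. A *$W$-problem* has variables $z_w\in Z_w\subseteq\{1,\dots,N\}$, $w\in W$, with tabulated constraints on the edges inside $W$ and on the sets $\partial K$.

**Lemma 6.1.** *A constraint problem on $G$ reduces to $O(N^q)$ $W$-problems, where $W$ ranges over the bags.*

**Proof.** Root the tree. For each bag $W$ and each component $K$ of $G-W$ lying below it, we tabulate the assignments to $\partial K$ that extend to $K$. Suppose that $K$ lies in the subtree of the child bag $W'$. Then $\partial K\subseteq W'$, and $K\setminus W'$ is a union of components of $G-W'$ below $W'$. Once their tables are known, each of the at most $N^q$ entries for $K$ is a $W'$-problem. We proceed from the leaves upward, and one more problem at the root completes the task. □

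Put $k=q(r+1)$. Bags with at most $k+q$ points are handled by enumeration, so fix a larger bag $W$. Let $D(v)=\{v\}$ for $v\in W$, and let $D(v)=\partial K$ when $v$ lies in a component $K$ of $G-W$. Write $D(X)=\bigcup_{v\in X}D(v)$.

**Lemma 6.2.** *The bag $W$ satisfies the hypothesis of Lemma 5.2, and $|D(\bar A)|\le k$ for all $A\in\Delta$. Moreover, there are $A_0\in\Delta$ and $v_1\notin\bar A_0$ such that $A_0\subseteq\bar A$ implies $\bar A=\bar A_0$. In particular, no $\bar A$ contains $T=A_0\cup\{v_1\}$.*

**Proof.** Note that $|W|>3q+r$. If every component of $G-A$ held at most $q$ points of $W$, the components could be divided into two groups, each holding more than $q$. This contradicts property 2. So some component $K_A$ holds more than $q$ points. Property 2, applied to $K_A\cup A$ and $V\setminus K_A$, then gives $|W\cap\bar A|\le q$.

At most $r$ components $K$ of $G-W$ meet $A$. Any other component that meets $\bar A$ lies in a component of $G-A$ different from $K_A$, and so has $\partial K\subseteq W\cap\bar A$. Hence $|D(\bar A)|\le q+rq$.

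Choose $A_0$ with $\bar A_0$ maximal under inclusion, and take any $v_1\in K_{A_0}$. Suppose that $A_0\subseteq\bar A$. Then $K_A$ is connected, misses $A_0$ and holds more than $q$ points of $W$, so $K_A\subseteq K_{A_0}$. Maximality gives equality. □

Let $W_0=D(\bar A_0)$. By trying all of the at most $N^k$ possibilities, we may suppose that $Z_w$ is a singleton for $w\in W_0$, and that these values violate no constraint among themselves. Fix $w_0\in W\setminus W_0$ and a partition $Z_{w_0}=Z^+\cup Z^-$. A solution has *sign* $\sigma$ if $z_{w_0}\in Z^\sigma$.

We now allow each $z_w$ the extra value 0, meaning blank. Call $z$ *consistent* if it satisfies every constraint none of whose variables is blank. For $y\in\{\pm1\}^T$, put

$$a(y)=y_{v_1},\qquad b(y)=\prod_{v\in A_0}y_v.$$

We distinguish two kinds of pairs $(z,y)$:

- An *ordinary* pair has $z$ consistent with at most $k$ nonblank entries, and $a=b$.
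- A *special* pair of sign $\sigma$ has $z$ a solution of sign $\sigma$, $a=\sigma$ and $b=-\sigma$.

Let the label $\ell_v$ record whether $z_v$ is blank (for $v\in W$), which part contains a nonblank $z_v$ (for $v=w_0$), and $y_v$ (for $v\in T$). For consistent $z$, being ordinary or special is a relation $\mathscr R$ on the labels, and $\mathscr R$ does not depend on $N$. Apply Lemma 5.2 to it.

The state of vertex $v$ is $(z_{D(v)},\ell_v,\xi_v)$. Besides the constraints of Lemma 5.2, we require that labels match values, that neighbors agree on common entries of $z$, and that $z$ be consistent. The vertices holding any given $z_w$ form a connected set. A constraint on $\partial K$ can be checked at any vertex of $K$. Thus all the requirements concern single vertices or edges.

Pad the state spaces with forbidden states to a common size $M=CN^q$. The valid configurations in $\Omega$ are then those lying above ordinary or special pairs. Let $S$ consist of those above ordinary pairs. It is nonempty, has $O(N^k)$ elements and can be listed in time $O(N^{C_r})$.

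Let $\mathrm{viol}(\omega)$ count the vertices and edges at which some requirement fails, and read $y_v=1$ from a padded state. If the problem has no solution of sign $-\sigma$, then $S$ is exposed in $\Delta$ by

$$\Gamma=-2\,\mathrm{viol}-\sigma(a-b)/2.\tag{6.1}$$

In all cases, $S$ is exposed in the extension of $\Delta$ by $T$, through

$$\Gamma=-\mathrm{viol}-(1-ab)/2.\tag{6.2}$$

**Lemma 6.3.** *Let $\delta=3^{-p}/2$. To each $\gamma=\sum_{A\in\Delta}\gamma_A$ one can attach a number $\beta(\gamma)$ with the following property. If $\mathrm{TV}(\pi_S,\pi_\gamma)\le\delta/|S|$ and a solution of sign $\sigma$ exists, then $\sigma\beta(\gamma)\ge1$. The number $\beta(\gamma)$ is a known linear combination of $O(1)$ values of the $\gamma_A$, with total absolute weight at most 1 on each $A$.*

**Proof.** Let $z$ be consistent, $y$ arbitrary and $A\in\Delta$. By Lemma 6.2, some ordinary pair agrees with $z$ on $D(\bar A)$ and with $y$ on $T\cap\bar A$. It is obtained by blanking the other entries of $z$ and adjusting one sign outside $\bar A$.

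Let $F_A(z,y)$ be the mean of $\gamma_A$ above that pair, with $\xi\sim\Lambda_\ell$. By Lemma 5.2(ii), every ordinary or special pair with the same restrictions gives the same mean. Hence $F_A$ is a well-defined function of $z_{D(\bar A)}$ and $y_{T\cap\bar A}$. At an ordinary or special pair, $F=\sum_AF_A$ is an average of $\gamma$ over configurations above that pair.

Let $z$ be consistent and take the prescribed values on $W_0$. With $y$ uniform, define

$$\beta(\gamma)=E_y[b(y)F(z,y)].$$

Only sets $A$ with $A_0\subseteq\bar A$ contribute, and for these $D(\bar A)=W_0$. So $\beta$ does not depend on the remaining entries of $z$, and it has the stated form.

Adding a constant to $\gamma$ leaves $\beta$ unchanged, so we may assume that $\gamma=\log(|S|\pi_\gamma)$. The hypothesis gives $|\gamma|\le2\delta$ on $S$ and $\gamma\le\log\delta\le-3$ off $S$. Therefore $|F|\le2\delta$ at ordinary pairs and $F\le-3$ at special pairs.

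Now let $z$ be a solution of sign $\sigma$, and fix $y$ with $a=b$. For $X\subseteq W$, let $\phi(X)$ be the value of $F$ when $z$ is blanked outside $X$. Each $F_A$ involves at most $k$ entries of $z$. Hence the Möbius coefficient $\sum_{X'\subseteq X}(-1)^{|X\setminus X'|}\phi(X')$ vanishes when $|X|>k$. When $|X|\le k$, it involves only ordinary pairs and is at most $2^{|X|}\cdot2\delta$ in absolute value. Summing these coefficients gives

$$|F(z,y)|=|\phi(W)|\le3^p\cdot2\delta=1\qquad\text{whenever }a=b.\tag{6.3}$$

Each $F_A$ omits a coordinate of $T$, so $E_y[abF]=0$. It follows that

$$E_y[F\mid a=\sigma,b=\sigma]-E_y[F\mid a=\sigma,b=-\sigma]=E_y[(1+\sigma a)\,2\sigma b\,F]=2\sigma\beta.$$

The first conditional mean is at least $-1$ by (6.3). The second is an average over special pairs and is at most $-3$. □

**Proof of Theorem 6.1.** By Lemma 6.1, it is enough to solve $W$-problems, and we may take $N$ large. Put $B=CM^{2r+3}$ and $\varepsilon=\delta/(80|S|)$. Then $B/\varepsilon=O(N^{C_r})$ and $e^{-M/2}\le\varepsilon$. One simulated run, as in Section 4, takes time $O(N^{C_r(\alpha+1)})$.

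Suppose first that a test is given. Replace $Z_{w_0}$ by two copies $Z^+$ and $Z^-$ of itself, which at most doubles $N$. If there is no solution, (6.1) and Lemma 4.1 show that the simulated data imitate a $g_0$ satisfying $H_0$.

If there is a solution, there is one of each sign. Lemma 6.3 then shows that $\mathrm{TV}(\pi_S,\pi_\gamma)>\delta/|S|$ for every $\gamma$ obeying $\Delta$. Let $g_0$ be the function given by (6.2) and Lemma 4.1. By (4.1), every $g\in\mathscr H_\Delta$ has

$$\mathrm{TV}(g_0,g)\ge\frac{\delta}{2|S|}-e^{-M/2}\ge\varepsilon.$$

So $g_0$ satisfies $H_1$, and the test decides the $W$-problem with probability at least $0.74$.

Suppose next that a fit is given. Split some $Z_{w_0}$ having more than one element into nearly equal parts. Run the fit, draw $u\sim\nu$, and retain the part indicated by the sign of $\beta(\tilde g^u)$. By (2.1), this number can be computed to within $3^p\varepsilon<1$.

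If solutions exist and all have sign $\sigma$, then $S$ is exposed in $\Delta$ by (6.1). By (4.1) and Markov's inequality, $\mathrm{TV}(\pi_S,\pi_{\tilde g^u})\le80\varepsilon=\delta/|S|$ with probability at least $0.75\times0.95-0.01>2/3$. On this event, Lemma 6.3 shows that the correct part is retained. If solutions of both signs exist, either choice retains a solution; this observation is Selman's (1979). After $O(\log N)$ halvings a single assignment remains, and it is checked directly.

In both cases, the number of decisions is $O(N^{C_r})$. Taking each by a majority of $O(\log N)$ runs brings the total error probability below $1/3$. □

We can now establish (1.2). Marx (2010) proved the following result, stated here in the form for a fixed graph given by Cohen-Addad et al. (2021). Under the exponential time hypothesis, there is an absolute $c>0$ such that for no graph of treewidth $\tau\ge2$ can constraint problems on that graph be decided in time $O(N^{c\tau/\log\tau})$. The proof is a deterministic reduction from 3-CNF satisfiability, so under Assumption A.1 it applies to randomized algorithms.

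**Theorem 6.2.** *Under Assumption A.1, the infimum of the exponents of fits and the infimum of the exponents of tests both satisfy (1.2), for every model of order $r$ and treewidth $\tau\ge2$. If the graph is complete or a square lattice, the lower bound improves to $c_r\tau-1$. In particular, a family of models of bounded order has bounded exponents if and only if it has bounded treewidth.*

**Proof.** The first claim follows from Theorems 3.1 and 6.1 and the result just quoted, and it implies the last.

For the improvement, divide the clauses of a formula into $j$ nearly equal groups. Each group has at most $8^{\lceil m/j\rceil}$ satisfying assignments of its own variables. On the complete graph with $j$ vertices, let each vertex choose such an assignment for one group, and let the edges require compatibility. On the $j\times j$ lattice, let vertex $(i,i')$ choose compatible assignments for groups $i$ and $i'$. The edges keep the first constant along rows and the second constant along columns. In both cases $N\le64^{\lceil m/j\rceil}$. Theorem 6.1 and Assumption A.1 give $6C_r(\alpha+1)\ge sj$, and $j\ge\tau$. □

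For sparse graphs, the integral itself can be recovered, without Assumption A.1.

**Corollary 6.1.** *Suppose that $G$ has maximum degree $d$ and that the model has a fit or a test with exponent $\alpha\ge0$. Let $g\in\mathscr H_\Delta$, $\|g\|\le B$, be given by an oracle for its values. Then $\log\int e^g$ can be computed to within $\varepsilon$, with probability at least $2/3$, in time $O((B/\varepsilon)^{C_d(\alpha+1)})$, where $C_d$ depends only on $d$.*

**Proof.** The integral factors over components, so let $G$ be connected. Round $x$ to a grid with $M=O(B/\varepsilon)$ points per axis, and round the terms (2.1) to multiples of $\varepsilon/C$. This changes $\log\int e^g$ by at most $\varepsilon/2$. The sum of the rounded terms takes $O(M)$ values, and it suffices to count the grid points giving each value to within a factor $1\pm\varepsilon/4$.

Assign each $A\in\Delta$ to one of its vertices, and root a spanning tree of $G$. Let each vertex hold its own coordinate and those of its neighbors. Let it also hold the totals of the assigned terms over its own subtree and over the subtree of each child. The grid points with a given total then correspond one to one to the solutions of a constraint problem on $G$, with $N=O(M^{2d+2})$.

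Dell, Lapinskas and Meeks (2022) show that, for fixed $p$, the edges of a $p$-uniform hypergraph on $pN$ vertices can be counted to within a factor $1\pm\varepsilon/4$ with error probability $\eta$. Their algorithm makes $O(\varepsilon^{-2}(\log N)^{C}\log(1/\eta))$ queries and takes $O(N)$ times as many steps. A query asks whether some edge meets each of $p$ given disjoint sets. Taking the solutions as edges, a query amounts to $p!$ constraint problems on $G$. Since $r\le d+1$, Theorem 6.1 completes the proof. □

## 7. The model with all two-factor interactions.

The reduction of Section 6 uses a polynomially small $\varepsilon$. For the model of Example 2.3, even very crude accuracy is costly. As a yardstick, note that $g_0$ is $CB$-Lipschitz by (2.2), so $f_{g_0}\le CB^p$. The uniform density, which ignores the data, therefore has $\mathrm{KL}(g_0,0)\le p\log B+O(1)$.

**Theorem 7.1.** *Under Assumption A.1, there is an absolute $c>0$ with the following property. Let $p\ge1/c$, and let $\Delta$ be the model with all two-factor interactions. No algorithm running in time $O(B^{cp})$ does either of the following with probability at least $3/4$ for all large $B$.*

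(a) *For every $g_0\in\mathscr H_\Delta$ with $\|g_0\|\le B$, it returns a bounded measurable $\tilde g$ that obeys $\Delta$, can be evaluated to within 1 under the same time bound, and has $\mathrm{KL}(g_0,\tilde g)\le cp\log B$.*

(b) *It decides between $H_0$ and $H_1$ when the separation in $H_1$ is replaced by $\mathrm{KL}(g_0,g)\ge cp\log B$ for all $g\in\mathscr H_\Delta$.*

**Proof.** This time the whole assignment is concealed, by additive sharing in the manner of Ishai, Sahai and Wagner (2003). Take a formula in $z_1,\dots,z_m$ with at most $m$ clauses, where $m\ge p\ge126$. Append unused variables $z_{m+1},\dots,z_{2m}$, and let $\chi_j(z)$ indicate that clause $j$ fails. Over $\mathbb F_2$, consider the following equations in $w=(h,h',z)$ and $y_1,y_2,y_3$:

$$h=y_1+y_2+y_3,\qquad h'=y_1,\qquad h(h'+z_1)=0,\qquad(1+h)z_i=0,\qquad h\chi_j(z)=0.$$

Put $a=(-1)^{y_1}$ and $b=(-1)^{y_2+y_3}$. There are four *ordinary* solutions, with $h=0$, $z=0$ and $a=b$. The others are *special*. They have $h=1$, a satisfying $z$, $a=\sigma$ and $b=-\sigma$, where $\sigma=(-1)^{z_1}$. If there is a special solution of sign $\sigma$, there are at least $2^{m+1}$.

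Write $w=w^1+\dots+w^9$. Each equation involves at most four entries of $w$ and has degree at most 4. After expansion, each monomial in the shares can therefore be assigned to one of 126 *parties*, indexed by the four-element subsets of $\{1,\dots,9\}$. Give the terms in $y_1,y_2,y_3$ to three different parties. The system now says that the contributions of the parties sum to zero. By Lemma 5.1, this holds exactly when they are the divergence of a flow on the complete graph of parties.

Each party thus has at most $3m+3$ scalar equations. Each equation involves at most 16 share bits, 125 flow bits and one $y_i$. Divide the equations of each party evenly among $\lfloor p/126\rfloor$ vertices, and allow the remaining vertices a single state. The state of a vertex lists all these bits for its equations. Vertices check their equations, and edges check agreement on common bits. We may take $M=2^{\lceil C_1m/p\rceil}$ with $C_1$ absolute.

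Every solution $(w,y)$ lies below the same number of valid configurations. Let $S$ be the set of those above ordinary solutions, and let $S^\sigma$ be the set of those above special solutions of sign $\sigma$. One can sample from $\pi_S$ in time polynomial in $m$. Since $a$, $b$ and $ab$ can be read from one, two and three vertices, (6.1) and (6.2) apply as before.

Two vertices belong to at most two parties. They see at most eight shares, and these are jointly uniform. By Lemma 5.1, their joint law above $(w,y)$ depends only on the $y_i$ owned by those parties. Hence, if $\gamma$ obeys $\Delta$, its mean above $(w,y)$ is a sum $F(y)$ of functions of at most two of the $y_i$.

Any two of the $y_i$ extend to an ordinary solution. Above that solution, the states of two vertices are generated by at most $C_2m/p$ fair bits, with $C_2$ absolute. So $\beta(\gamma)=E_y[(a-b)F]$ can be computed from $O(2^{C_2m/p})$ values of $\gamma$.

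Since $E_y[abF]=0$, the mean of $\gamma$ over $S$ is $E_yF$. Its mean over a nonempty $S^\sigma$ is $E_y[(1+\sigma a)(1-\sigma b)F]=E_yF+\sigma\beta$. Jensen's inequality gives $\log\sum_\omega e^{\gamma(\omega)}\ge\log|S^\sigma|+E_yF+\sigma\beta$, and therefore

$$\mathrm{KL}(\pi_S,\pi_\gamma)\ge(m-1)\log2+\sigma\beta(\gamma).\tag{7.1}$$

Take $B=CM^7$ and $c\le1/(560C_1)$, so that $40cp\log B\le(m/2)\log2+O(1)$.

For (a), suppose that the formula is satisfiable and that only the sign $\sigma$ occurs. By (4.2) and Markov's inequality, a simulated run gives $\mathrm{KL}(\pi_S,\pi_{\tilde g^u})\le40(cp\log B+1)$ with probability at least $2/3$. Then (7.1) yields $\sigma\beta\le-(m/2)\log2+O(1)$. The evaluation error is $O(1)$, so for large $m$ this reveals $z_1$. If both signs occur, either value of $z_1$ will do. Fixing the variables one after another, with majority votes, finds a satisfying assignment whenever one exists.

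For (b), arrange that $z_1$ does not occur in the formula. If the formula is unsatisfiable, the simulated data imitate $H_0$. Otherwise both signs occur, and (7.1) gives $\mathrm{KL}(\pi_S,\pi_\gamma)\ge(m-1)\log2$ for every $\gamma$ obeying $\Delta$. By (4.2), the $g_0$ obtained from (6.2) is separated from $\mathscr H_\Delta$ by at least $\frac12(m-1)\log2-1$. For large $m$ this exceeds $cp\log B$.

In either case, satisfiability is decided in time $O(2^{C_3(c+1/p)m})$ with $C_3$ absolute. For small $c$, this contradicts Assumption A.1. □

## 8. Discussion.

Under Assumption A.1, replacing the likelihood by another criterion cannot improve the exponent of a model of bounded order by more than a factor of order $\log\tau$. That factor is inherited from the theory of constraint problems, and any improvement of the lower bound there transfers through Theorem 6.1. In terms of rates, an estimate that obeys the model and has error $n^{-b}$ uniformly over $\|g_0\|\le n^b$, for some $b>0$, needs a time exponent in $n$ of at least $b(c_r\tau/\log\tau-1)$.

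The bounds are worst case over a growing ball. They concern sharply concentrated densities and do not conflict with asymptotics at a fixed $g_0$. They indicate that the constants in such asymptotics, for methods whose time exponent is free of the dimension, cannot all be polynomial in $\|g_0\|$ with a degree free of the dimension. The constants $c_r$ and $c$ obtained here are small, so the lower bounds say nothing about models in a handful of variables.

The requirement that a fit obey the model is essential to our proofs. The densities of Section 6 are close to mixtures of polynomially many bumps, which an unrestricted estimator could simply report. We have not determined the cost of unrestricted estimation in a fixed dimension. The bounds for tests are free of this qualification, and so they apply to any method that reliably chooses between a model and its extensions.
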